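# Mode Collapse of the Differentially Private Sliced Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The differentially private sliced Wasserstein distance (DP-SWD) compares two samples through noisy random projections. Its use for training generative models rests on a population property: at every noise level $\sigma$, it vanishes only at the data distribution. We ask which distribution minimizes the loss that is actually computed, on minibatches of size $n$. We prove that beyond a finite noise level the unique minimizer is a single point. For the quadratic cost and bounded data in $\mathbb R^d$ with covariance $\Sigma$, the transition is sharp and occurs at
$$\sigma^2\sim\frac{\operatorname{tr}\Sigma+2\lambda_{\max}(\Sigma)}{2(d+2)}\cdot\frac{n}{\log\log n},$$
uniformly in the dimension. Below this threshold, the covariance of the minimizer is obtained from $\Sigma$ by reverse water-filling. In fixed dimension, the minimizer also concentrates on a sphere in the leading principal subspace. For data of diameter one, all four generative configurations reported for DP-SWD lie in the collapsed phase.

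## 1 Introduction

Synthetic data are attractive wherever individual records cannot be shared, provided that the generator is trained privately and still reproduces the diversity of the records. Rakotomamonjy and Ralaivola (2021) proposed to obtain privacy inside the loss. Their DP-SWD projects a real batch and a generated batch on random directions, adds Gaussian noise to both, and matches the sorted values. They showed that the population version is a metric for every noise level, and concluded that it is a sound objective, at least in the population case.

Training, however, only ever compares two batches. Here we determine what the resulting loss asks the generator to produce. Minibatch transport losses are known to be biased. We find that, combined with the privacy noise, this bias produces a phase transition.

Our contributions are the following: i) for every data distribution, batch size and exponent $q\ge1$, a finite amount of noise makes a Dirac mass the unique global minimizer; ii) for $q=2$, we locate the transition, exactly for Gaussian data and up to a factor $1+o(1)$ for bounded data in any dimension; iii) we describe the minimizers below the transition. The minimization is always over all distributions, so a richer generator cannot remove these effects.

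**Outline.** Section 2 states the problem and rewrites the loss through an operator on quantile functions. Section 3 contains the results, and Section 4 applies them to private generative modeling. Section 5 discusses related works. The longer proofs are in the appendix.

## 2 Problem Statement and Background

### 2.1 The Training Loss

Fix $n\ge2$, $q\ge1$ and $\sigma>0$. For $x,y\in\mathbb R^n$, let $c(x,y)=\frac1n\sum_i|x_{(i)}-y_{(i)}|^q$, where $x_{(1)}\le\dots\le x_{(n)}$. Let $\mu$ be the data distribution and $\nu$ the generated one, both with finite $q$-th moment. Draw independently $X_i\sim\mu$, $Y_i\sim\nu$, standard normal variables $Z_i,Z_i'$, and a uniform direction $u\in\mathbb S^{d-1}$. For any number of projections, the expected output of Algorithm 1 of Rakotomamonjy and Ralaivola (2021) is
$$L(\mu,\nu)=\mathbb E\,c\big((u\cdot X_i+\sigma Z_i)_{i\le n},\,(u\cdot Y_i+\sigma Z_i')_{i\le n}\big).\tag{1}$$
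This is the objective of stochastic gradient training. When $\mu$ is the empirical distribution of a dataset, it corresponds to sampling with replacement.

The map $L(\mu,\cdot)$ is weakly lower semicontinuous and its sublevel sets have bounded $q$-th moments, so minimizers exist.

**Definition 1.** The loss *collapses* if $L(\mu,\cdot)$ has a unique minimizer and this minimizer is a Dirac mass.

We write $m$ and $\Sigma$ for the mean and covariance of $\mu$, and $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $\Sigma$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Constants $C$ are universal unless stated otherwise. We use the spherical moments
$$\mathbb E_u(u\cdot v)^{2j}=\frac{(2j-1)!!\,|v|^{2j}}{d(d+2)\cdots(d+2j-2)},\qquad \mathbb E_u(u^\top Au)(u^\top Bu)=\frac{\operatorname{tr}A\operatorname{tr}B+2\operatorname{tr}AB}{d(d+2)},$$
for symmetric $A,B$. By Jensen's inequality, $\mathbb E_u(u^\top Bu)^j\le(2j-1)!!\,(\operatorname{tr}B/d)^j$ when $B\succeq0$.

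### 2.2 Order Statistics and the Bernstein–Durrmeyer Operator

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,1)$. Let $Q_W$ be the quantile function of a random variable $W$, and let $Q=\Phi^{-1}$. With $B_i(p)=\binom{n-1}{i}p^i(1-p)^{n-1-i}$, the Bernstein–Durrmeyer operator $D=D_n$ has kernel
$$K(p,p')=n\sum_{i=0}^{n-1}B_i(p)B_i(p').$$
This kernel is symmetric, lies in $[0,n]$, and integrates to one in each variable. Hence $D1=1$, $0\preceq D\preceq I$ and $\sup|Df|\le\sqrt n\|f\|$. Moreover, $D$ preserves monotonicity, and
$$\langle f,g\rangle-\langle f,Dg\rangle=\tfrac12\iint K(p,p')\,(f(p)-f(p'))(g(p)-g(p'))\,dp\,dp'.\tag{2}$$
The Legendre polynomial of degree $j$ on $(0,1)$ is an eigenfunction of $D_n$, with eigenvalue $\prod_{l=1}^j\frac{n-l}{n+l}$ (Derriennic, 1981).

For $n$ independent copies of $W$, we have $\mathbb EW_{(i+1)}=n\langle B_i,Q_W\rangle$. Let $Q_u^\mu$ be the quantile function of $u\cdot X+\sigma Z$. For $q=2$, expanding the square in (1) gives
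$$L(\mu,\nu)=\mathbb E_u\big[\|Q_u^\mu\|^2+\|Q_u^\nu\|^2-2\langle Q_u^\nu,DQ_u^\mu\rangle\big].\tag{3}$$
The batch size will enter through
$$\rho=\rho_n=\langle Q,DQ\rangle=\frac1n\sum_i(\mathbb EZ_{(i)})^2,\qquad \eta=\eta_n=1-\rho_n=\frac1n\sum_i\operatorname{Var}Z_{(i)}.$$

## 3 Minimizers of the Private Loss

### 3.1 Collapse at Finite Noise

**Proposition 1.** *For every $q\ge1$, $n\ge 2$ and $\mu$ with finite $q$-th moment, there is $\sigma_0<\infty$ such that the loss collapses for all $\sigma\ge\sigma_0$.*

*Proof.* See appendix.

From now on $q=2$. Since $D1=1$, the loss (3) equals the loss between the centered distributions plus $1/d$ times the squared distance between the means. Every minimizer therefore has mean $m$.

In all proofs for $q=2$, we center $\mu$ and $\nu$ and rescale so that $\sigma=1$. We write $S$ for the covariance of $\nu$, and set $a_u=u^\top\Sigma u$ and $b_u=u^\top Su$. The excess loss is then
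$$\mathcal E(\nu):=L(\mu,\nu)-L(\mu,\delta_0)=\mathbb E_u\big[b_u-2\langle Q_u^\nu-Q,DQ_u^\mu\rangle\big].\tag{4}$$

### 3.2 Rank Matching of Gaussian Batches

Let $h(z)=DQ(\Phi(z))$. This is the expected partner of a point at $z$ when two standard normal batches are matched by rank. The first lemma says that matching pulls every point inward, and pulls distant points proportionally more. It is what turns local optimality conditions into global ones.

**Lemma 1.** *The function $h$ is odd, bounded and nondecreasing. On $(0,\infty)$, the ratio $h(z)/z$ is nonincreasing, with values in $(0,1]$. Moreover, $\eta_n\ge1/n$ and $\eta_n=(\log\log n+O(1))/n$.*

*Proof.* See appendix.

For $\tau\in[\frac12,1]$, define
$$M_\tau(t)=\mathbb Eh(\tau(t+Z)),\quad\kappa_\tau=M_\tau'(0),\quad\gamma_\tau=-M_\tau'''(0),\quad\Theta_\tau(t)=\int_0^t(\kappa_\tau x-M_\tau(x))\,dx.$$
Note that $M_\tau$ is odd, $\Theta_\tau$ is even and $\kappa_1=\rho$.

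**Lemma 2.**

*(a) For $t,\zeta>0$, we have $M_\tau(t)<\kappa_\tau t$ and*
$$0\le\frac{\gamma_\tau}{24}e^{-\zeta^2/2}\,t^2\min(t^2,\zeta^2)\le\Theta_\tau(t)\le\frac{t^2}2.$$

*(b) We have $\gamma_\tau\le C\sqrt\eta$ and $|\gamma_\tau-\gamma_1|\le C\sqrt\eta\,(1-\tau)$. For $|t|\le1$, $|\Theta_\tau(t)-\gamma_\tau t^4/24|\le C\sqrt\eta\,t^6$.*

*(c) For large $n$, $\gamma_1\ge\log n/(Cn)$.*

*Proof.* See appendix.

The next lemma bounds a quantile integral by an expression that is linear in the distribution.

**Lemma 3.** *Let $\psi$ be bounded, continuous and nondecreasing on $(0,1)$. Let $b\ge0$, $s=\sqrt{1+b}$ and $\Gamma(t)=\int_0^t\mathbb E\,\psi(\Phi((x+Z)/s))\,dx$. For any square-integrable $V$ independent of $Z$,*
$$\langle Q_{V+Z}-sQ,\psi\rangle\le\mathbb E\Gamma(V)-\mathbb E\Gamma(\sqrt b\,Z).$$
*If $\psi=DQ$, the two sides differ by at most $\frac12\|Q_{V+Z}-sQ\|^2$.*

*Proof.* The function $H(x)=\int_0^x\psi(\Phi(z/s))\,dz$ is convex, and $H'(sQ)=\psi$. Hence $H(Q_{V+Z})-H(sQ)\ge\psi\cdot(Q_{V+Z}-sQ)$. Integrate over $(0,1)$ and use $\Gamma(t)=\mathbb EH(t+Z)-\mathbb EH(Z)$. If $\psi=DQ$, Lemma 1 gives $h'(z)\le h(z)/z\le1$, so $H''\le1$. ∎

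**Lemma 4.** *If $V$ is bounded, centered and independent of $Z$, with variance $a$, then*
$$\|Q_{V+Z}-\sqrt{1+a}\,Q\|^2\le C\sum_{j\ge3}\mathbb EV^{2j}/j!.$$

*Proof.* See appendix.

### 3.3 The Collapse Threshold

Let $\ell_t=e^{tQ-t^2/2}$, so that $\mathbb E\psi(\Phi(t+Z))=\langle\ell_t,\psi\rangle$. Lemma 3 with $b=0$, applied to (4), gives
$$\mathcal E(\nu)\ge\int\Psi\,d\nu,\qquad\Psi(y)=\mathbb E_u\Big[(u\cdot y)^2-2\int_0^{u\cdot y}\langle\ell_t,DQ_u^\mu\rangle\,dt\Big].\tag{5}$$
So the loss collapses if $\Psi(y)>0$ for all $y\ne0$.

In the other direction, for a unit vector $v$ and $\varepsilon\downarrow0$,
$$\mathcal E\big(\mathcal N(0,\varepsilon vv^\top)\big)=\varepsilon\,\mathbb E_u\big[(u\cdot v)^2(1-\langle Q,DQ_u^\mu\rangle)\big]+o(\varepsilon).\tag{6}$$
If this expectation is negative, no Dirac mass is a minimizer. For Gaussian data, the two criteria meet.

**Proposition 2.** *Let $\mu=\mathcal N(m,\Sigma)$. The loss collapses if and only if*
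$$\rho_n\,d\;\lambda_{\max}\Big(\mathbb E_u\big[\sqrt{1+u^\top\Sigma u/\sigma^2}\;uu^\top\big]\Big)\le1.$$
*For $\Sigma=\lambda I$, this reads $\sigma^2\ge\lambda\rho_n^2/(1-\rho_n^2)$.*

*Proof.* Here $Q_u^\mu=\sqrt{1+a_u}\,Q$ and $\langle\ell_t,DQ\rangle=M_1(t)$. By Lemma 2(a), for $y\ne0$,
$$\Psi(y)>\mathbb E_u\big[(u\cdot y)^2(1-\rho\sqrt{1+a_u})\big].$$
The stated condition says that this quadratic form is nonnegative. The same form appears in (6). ∎

For the remaining results, assume that $\Sigma\neq0$ and $|X-m|\le R$ almost surely, and put
$$\omega=\frac{R^2}{d\sigma^2},\qquad T=2(d+2)\,\eta_n\sigma^2.$$

**Proposition 3.** *Let $\xi=\sqrt{8\omega(1+\omega)\log(2en)}$. If $\xi\le\frac13$ and*
$$(1+10\xi)\operatorname{tr}\Sigma+2\lambda_1<T,$$
*then $\delta_m$ is the unique minimizer of the loss.*

*Proof.* See appendix.

This explicit condition is asymptotically necessary.

**Proposition 4 (sharp threshold).** *Let $A=R^2/\operatorname{tr}\Sigma$ and*
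$$\sigma_c^2=\frac{\operatorname{tr}\Sigma+2\lambda_1}{2(d+2)\,\eta_n}.$$
*There is a universal $C_0$ such that, whenever $\varepsilon_n:=C_0\sqrt{A^3\eta_n\log n}\le\frac12$:*

- *if $\sigma^2\ge(1+\varepsilon_n)\sigma_c^2$, then $\delta_m$ is the unique minimizer;*
- *if $\sigma^2\le(1-\varepsilon_n)\sigma_c^2$, then no Dirac mass is a minimizer.*

*Proof.* See appendix.

For bounded $A$, we have $\varepsilon_n\to0$ as $n\to\infty$, with no restriction on $d$.

### 3.4 Below the Threshold

Define a water level $\theta>0$ and a covariance matrix $S_T$ by
$$\sum_{j=1}^d\min(\lambda_j,\theta)+2\theta=T,\qquad S_T=(\Sigma-\theta I)_+.$$
Thus $S_T$ lowers each eigenvalue of $\Sigma$ by $\theta$ and deletes those below $\theta$. It vanishes exactly when $\sigma\ge\sigma_c$.

**Proposition 5 (reverse water-filling).** *If $\omega\le\frac14$, the covariance $S$ of every minimizer satisfies*
$$|\operatorname{tr}(S-S_T)|+\|S-S_T\|_F\le CR^2(\eta_n+\omega)^{1/4}.$$

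*Proof.* See appendix.

One might expect the minimizer to be a shrunken copy of the data, or a Gaussian. It is neither.

**Proposition 6 (limiting shape).** *Fix $d$ and $\mu$. Let $n\to\infty$ with $2(d+2)\eta_n\sigma_n^2\to T\in(0,\infty)$, and let $\nu_n$ be minimizers. Then $(\nu_n)$ is relatively compact for $W_2$. Every limit point has mean $m$ and covariance $S_T$, and is supported on the sphere*
$$\{m+y:\ y\in\operatorname{range}S_T,\ |y|^2=\operatorname{tr}S_T\}.$$

*Proof.* See appendix.

Suppose for example that only $\lambda_1$ exceeds $\theta$, with unit eigenvector $v_1$. Then $\nu_n$ converges to the uniform distribution on the two points $m\pm\sqrt{\lambda_1-\theta}\,v_1$. When the eigenvalues are distinct, lowering the noise takes the limiting support from one point to two points, then into a circle, and then into spheres of increasing dimension.

## 4 Consequences for DP Generative Modeling

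The sensitivity analysis of DP-SWD assumes that a record and its replacement are at distance at most one. For this to cover arbitrary replacements, the data domain must have diameter at most one.

**Corollary 1.** *If the support of $\mu$ has diameter at most one and*
$$d\sigma^2\ge\max\{4n/3,\ 75\log(2en)\},$$
*then $\delta_m$ is the unique minimizer of the quadratic loss.*

*Proof.* We can take $R=1$, and we have $\operatorname{tr}\Sigma=\frac12\mathbb E|X_1-X_2|^2\le\frac12$ and $\lambda_1\le\frac14$. The assumption gives $\xi\le\frac13$, so $(1+10\xi)\operatorname{tr}\Sigma+2\lambda_1\le\frac83$. Since $\eta_n\ge1/n$, it also gives $T>\frac83$. Apply Proposition 3. ∎

The four generative configurations in the hyperparameter table of Rakotomamonjy and Ralaivola (2021) all meet this condition.

| Configuration | $d$ | $n$ | $\sigma$ | $d\sigma^2$ | Sufficient for collapse |
|---|---|---|---|---|---|
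| MNIST (b) | 784 | 100 | 2.94 | 6777 | 473 |
| MNIST (c) | 784 | 100 | 0.84 | 553 | 473 |
| CelebA (b) | 8192 | 256 | 2.392 | 46872 | 543 |
| CelebA (c) | 8192 | 256 | 0.37 | 1121 | 543 |

The samples displayed in that paper are not constant. Those runs therefore cannot be exact minimizations of (1), with $q=2$, on data of diameter one. Possible reasons include a larger data scale, label conditioning, a learned embedding, another exponent, or finite training. We have not rerun the experiments.

Collapse can be avoided without spending privacy, by the self-comparison correction of Salimans et al. (2018) and Fatras et al. (2021). Subtracting $\frac12L(\nu,\nu)$ requires no private data. By (3),
$$L(\mu,\nu)-\tfrac12L(\mu,\mu)-\tfrac12L(\nu,\nu)=\mathbb E_u\langle Q_u^\mu-Q_u^\nu,D(Q_u^\mu-Q_u^\nu)\rangle\ge0,$$
so $\mu$ is a minimizer of the corrected loss.

## 5 Related Works

### 5.1 Private Sliced Distances

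Alaya et al. (2024) studied the topology and sample complexity of Gaussian-smoothed sliced divergences. Greenewald et al. (2024) corrected the privacy analysis of the slicing mechanism, and proved consistency for a sliced $f$-divergence when the batch size tends to infinity at fixed noise. Rodríguez-Vítores et al. (2025) privatize Wasserstein gradients instead of projections. We keep the batch size finite and identify the minimizer. Our results do not depend on which privacy accountant produced $\sigma$.

### 5.2 Bias of Transport Losses

The closest collapse result we know is Theorem 1 of Bellemare et al. (2017). For each batch size, they exhibit a Bernoulli distribution whose sample Wasserstein loss is minimized, among Bernoulli models, by a deterministic one. Fatras et al. (2021) showed that minibatch transport is not a distance and studied its debiasing. With privacy noise, we obtain collapse for every data distribution, in every dimension and against all competitors, together with a sharp threshold for $q=2$.

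Reshetova et al. (2021) proved that an entropic penalty soft-thresholds the covariance of a linear generator fitted to Gaussian data, through the reverse water-filling of rate–distortion theory. Proposition 5 finds the same pattern without a penalty, for arbitrary bounded data and unrestricted generators. Proposition 6 shows that here the optimal shape is spherical rather than Gaussian.

Several of our tools are classical. The size of $\eta_n$ is known (Bobkov and Ledoux, 2019; Berthet and Fort, 2020), and we rederive it for completeness. The proof of Lemma 1 uses a recurrence in the style of Berens and Xu (1991) and total positivity (Karlin, 1968). Lemma 4 follows the moment-matching approach of Chen and Niles-Weed (2022).

## 6 Conclusion

The population DP-SWD identifies the data distribution at every noise level, but its minibatch version does not. For the quadratic cost, it discards an amount of variance of order $d\sigma^2\log\log n/n$, removing the weakest principal components first, until a single point remains. Our results concern global minimizers and not the dynamics of training. We have not determined the sharp threshold for $q\ne2$, or the limiting shape when $d$ grows with $n$.

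## 7 Appendix

### 7.1 Proof of Proposition 1

After rescaling, the noise is standard and the data are $\varepsilon X$, with $\varepsilon=1/\sigma$. Put $\chi(t)=q|t|^{q-1}\operatorname{sign}t$. Let $\Lambda_\varepsilon(p,y)$ be the expected cost when the first generated point is at $p+y$ and the other $n-1$ are at $p\in\mathbb R^d$.

**A first-order bound.** For $x,w\in\mathbb R^n$, let $N(s)=\#\{i:w_i\le s\}$. Then
$$n\,c(x,w)=\sum_i|x_i|^q+\int\Big[\sum_{i>N(s)}\chi(s-x_{(i)})-\mathbf 1_{s<0}\sum_i\chi(s-x_{(i)})\Big]ds.$$
The sum over $i>N$ is convex in $N$, because its terms are nonincreasing in $i$. If the $w_i$ are i.i.d. with distribution function $F$, then $N(s)$ is binomial with parameter $F(s)$. Bernstein polynomials preserve convexity, so $\mathbb Ec(x,w)$ is convex in $F$. The tangent inequality at $\mathcal N(u\cdot p,1)$, averaged over $u$ and the data batch, gives
$$L(\mu,\nu)-L(\mu,\delta_p)\ge n\int\big[\Lambda_\varepsilon(p,y-p)-\Lambda_\varepsilon(p,0)\big]\,d\nu(y).$$
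It thus suffices to find $p$ such that $0$ is the unique minimizer of $\Lambda_\varepsilon(p,\cdot)$.

**The case $\varepsilon=0$.** We have $\Lambda_0(0,y)=\mathbb E_uG(u\cdot y)$, where $G(t)=\mathbb Ec(Z,Z'+te_1)$. Differentiate, remove the shift by a Gaussian change of measure, and symmetrize over the indices and the two batches. This gives
$$G'(t)=\frac{e^{-t^2/2}}{2n^2}\sum_i\mathbb E\Big[\big(e^{tZ'_{(i)}}-e^{tZ_{(i)}}\big)\,\chi\big(Z'_{(i)}-Z_{(i)}\big)\Big].$$
Hence $tG'(t)>0$ for $t\ne0$, and $G''(0)>0$. So $0$ is the unique minimizer of $\Lambda_0(0,\cdot)$, and the Hessian there is positive definite. Also, $0$ is the unique minimizer of $\Lambda_0(\cdot,0)$, because each $Z_{(i)}-Z'_{(i)}$ has a positive symmetric density.

**Small $\varepsilon$.** The function $\Lambda_\varepsilon(p,y)$ and its first two derivatives in $(p,y)$ are jointly continuous in $(\varepsilon,p,y)$, since the derivatives fall on Gaussian densities. Keeping only the cost of the first generated point shows that $\Lambda_\varepsilon(p,y)\to\infty$ as $|p+y|\to\infty$, uniformly in $\varepsilon\le1$.

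Let $p_\varepsilon$ minimize $\Lambda_\varepsilon(\cdot,0)$. Then $p_\varepsilon\to0$. By symmetry of the $n$ generated points,
$$n\nabla_y\Lambda_\varepsilon(p_\varepsilon,0)=\nabla_p\Lambda_\varepsilon(p_\varepsilon,0)=0.$$
The functions $\Lambda_\varepsilon(p_\varepsilon,\cdot)$ are uniformly coercive and converge to $\Lambda_0(0,\cdot)$ in $C^2$ on compact sets. For small $\varepsilon$, they are therefore strictly convex on a fixed ball around their critical point $0$, and exceed their value at $0$ outside that ball. ∎

### 7.2 Proof of Lemma 1

The function $h$ is a Bernstein polynomial in $\Phi(z)$ with coefficients $\mathbb EZ_{(i)}$. It is therefore odd, nondecreasing and bounded by $\mathbb EZ_{(n)}\le\sqrt{2\log n}$.

**A recurrence.** Let $\mathcal Af=(p(1-p)f')'$ and $J=\Phi(1-\Phi)/\varphi$. Then $\mathcal AQ(\Phi(z))=J'(z)/\varphi(z)$. Owen's (1956) formula, which can be checked by differentiation, reads
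$$\Phi(z)(1-\Phi(z))=\frac1\pi\int_0^1\frac{e^{-z^2(1+s^2)/2}}{1+s^2}\,ds.$$
It follows that $\mathcal AQ=-wQ$, where
$$w(\Phi(z))=2\int_0^1\frac{s^2e^{z^2(1-s^2)/2}}{1+s^2}\,ds$$
is positive and increasing in $|z|$. It also follows that $-J'(z)=z^{-2}+O(z^{-4})$ as $z\to+\infty$.

The Legendre polynomial of degree $j$ has eigenvalue $-j(j+1)$ for $\mathcal A$. Its eigenvalue for $D_k$ is $1-\frac{j(j+1)}{k(k+1)}$ times its eigenvalue for $D_{k+1}$. We have $\langle\mathcal AQ,P\rangle=\langle Q,\mathcal AP\rangle$ for polynomials $P$, because the boundary terms vanish. Therefore
$$D_kQ=D_{k+1}Q-\frac{D_{k+1}(wQ)}{k(k+1)}.\tag{7}$$

**Monotonicity.** Let $B_i$ be the Bernstein basis of degree $N=k-1\ge1$. For $i>N/2$, put
$$\beta_i(p)=B_i(p)-B_i(1-p)=2\tbinom Ni(p(1-p))^{N/2}\sinh\Big((i-\tfrac N2)\log\tfrac p{1-p}\Big).$$
If $f$ is odd about $\frac12$, then
$$D_kf(p)=k\sum_{i>N/2}\beta_i(p)\int_{1/2}^1\beta_if.$$
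On $(\frac12,1)$, the $\beta_i$ are positive, and $\beta_{i'}/\beta_i$ is increasing for $i'>i$. Averages of an increasing function increase when the weights increase in likelihood ratio. Hence $\bar w_i=\int_{1/2}^1\beta_iwQ\big/\int_{1/2}^1\beta_iQ$ increases with $i$. For the same reason, $D_k(wQ)/D_kQ$, which is a weighted average of the $\bar w_i$, is nondecreasing on $(\frac12,1)$.

By (7), for $k\ge2$ the ratio $D_kQ/D_{k+1}Q$ is nonincreasing on $(\frac12,1)$, with values in $(0,1]$. Multiplying these ratios gives the same property for $D_nQ/D_kQ$, for $k>n$. As $k\to\infty$, $D_kQ\to Q$ in $L^2$, hence almost everywhere along a subsequence. By continuity, $D_nQ/Q$ is nonincreasing and at most one.

**The size of $\eta_n$.** The sample mean is independent of the residuals, so $\operatorname{Var}Z_{(i)}\ge1/n$. Next, write $h_k$ for $h$ at batch size $k$. Summing (7) gives
$$\eta_n=\sum_{k>n}\frac{I_k}{k(k-1)},\qquad I_k=2\int_0^\infty h_k(z)(-J'(z))\,dz.$$
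The bound $h_k(z)\le\min(z,\sqrt{2\log k})$ gives $I_k\le\log\log k+O(1)$, and hence the upper bound on $\eta_n$.

For $z_0=\sqrt{\log k}$, monotonicity gives
$$\eta_k\ge(1-h_k(z_0)/z_0)\,\mathbb E[Z^2;|Z|>z_0].$$
The last expectation is at least $k^{-1/2}/C$. Thus $h_k(z)\ge(1-O(k^{-1/3}))z$ on $[0,z_0]$, and $I_k\ge\log\log k-O(1)$. ∎

### 7.3 Proof of Lemma 2

(a) Since $h$ is odd,
$$M_\tau(t)=e^{-t^2/2}\,\mathbb E[h(\tau Z)\sinh(tZ)],\qquad t=e^{-t^2/2}\,\mathbb E[Z\sinh(tZ)].$$
So $M_\tau(t)/t$ is the average of $h(\tau z)/z$ on $(0,\infty)$ with weight $z\sinh(tz)\varphi(z)$. These weights increase strictly in likelihood ratio with $t$, and $h(\tau z)/z$ is nonincreasing and nonconstant. Hence $M_\tau(t)/t$ decreases strictly from $\kappa_\tau\le1$ and stays positive. This proves $M_\tau(t)<\kappa_\tau t$ and $\Theta_\tau(t)\le t^2/2$.

Expanding the hyperbolic sine gives
$$\kappa_\tau t-M_\tau(t)=e^{-t^2/2}\sum_{j\ge0}\frac{t^{2j+1}}{(2j+1)!}\,\mathbb E\big[Z^{2j+1}(\kappa_\tau Z-h(\tau Z))\big].$$
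The expectation is $0$ for $j=0$ and $\gamma_\tau$ for $j=1$. It is nonnegative for every $j$, by Chebyshev's association inequality under the weight $z^2\varphi(z)$. So the left side is at least $e^{-t^2/2}\gamma_\tau t^3/6$. Since $\kappa_\tau-M_\tau(t)/t$ is increasing, we obtain
$$\kappa_\tau t-M_\tau(t)\ge e^{-\zeta^2/2}\gamma_\tau\,t\min(t^2,\zeta^2)/6.$$
Integration gives the lower bound on $\Theta_\tau$.

(b) For any $f$, we have $\mathbb Ef(\tau(t+Z))=\int f(z)\,\tau^{-1}\varphi(z/\tau-t)\,dz$. On $(\tau,t)\in[\frac12,1]\times[-1,1]$, the partial derivatives of this density of order at most five are bounded by $Ce^{3|z|}\varphi(z)$. By the Cauchy–Schwarz inequality, for each such derivative $\partial$,
$$|\partial\,\mathbb Ef(\tau(t+Z))|\le C\,(\mathbb Ef(Z)^2)^{1/2}.\tag{8}$$
Apply this to $f(z)=h(z)-\rho z$, for which $\mathbb Ef(Z)^2=\|DQ\|^2-\rho^2\le\rho-\rho^2\le\eta$. The three claims follow from Taylor's formula and the oddness of $M_\tau$.

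(c) We have $\gamma_1=\mathbb E[Z^3(Z-h(Z))]-3\eta$, and the integrand is nonnegative. Let $1-\Phi(z_n)=1/n$. Then
$$h\le\mathbb EZ_{(n)}\le z_n+n\,\mathbb E(Z-z_n)_+\le z_n+1/z_n.$$
The event $\{Z>z_n+2/z_n\}$ has probability at least $1/(Cn)$. Hence $\gamma_1\ge z_n^2/(Cn)-3\eta$, and $z_n^2\sim2\log n$. ∎

### 7.4 Proof of Lemma 4

The left side is the squared $W_2$ distance between the law of $V+Z$ and $\mathcal N(0,1+a)$. If $a\ge\frac12$, coupling the two through the same $Z$ bounds it by $2a\le8a^3\le8\,\mathbb EV^6$.

Let $a<\frac12$, and let $p$ and $p_a$ be the two densities. Talagrand's (1996) inequality states that $W_2^2(p,p_a)\le2(1+a)\,\mathrm{KL}(p\|p_a)$. We also have $\mathrm{KL}\le\chi^2$ and $p_a\ge\varphi/\sqrt{1+a}$. Expanding in Hermite polynomials therefore gives
$$W_2^2(p,p_a)\le C\int\frac{(p-p_a)^2}\varphi=C\sum_{j\ge3}\frac{(\mathbb EV^j-a^{j/2}\,\mathbb EZ^j)^2}{j!}.$$
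Conclude with $(\mathbb EV^j)^2\le\mathbb EV^{2j}$, $(\mathbb EZ^j)^2\le j!$ and $\sum_{j\ge3}a^j\le2a^3\le2\,\mathbb EV^6$. ∎

In the sequel, put $r_u=Q_u^\mu-\sqrt{1+a_u}\,Q$. Since $\mathbb E(u\cdot X)^{2j}\le(2j-1)!!\,\omega^j\le j!\,(2\omega)^j$, Lemma 4 gives
$$\mathbb E_u\|r_u\|^2\le C\omega^3\qquad\text{for }\omega\le\tfrac14.\tag{9}$$

### 7.5 Proof of Proposition 3

We show that $\Psi(y)>0$ for $y\ne0$.

**Large $y$.** Let $W_i=u\cdot X_i+Z_i$. Since $\ell_t$ is a probability density on $(0,1)$,
$$|\langle\ell_t,DQ_u^\mu\rangle|\le\sup|DQ_u^\mu|\le\mathbb E[\max_i|W_i|\mid u].$$
The spherical moments give $\mathbb Ee^{tW_i}\le e^{t^2(1+\omega)/2}$. Integrating the union bound then gives $\mathbb E\max_iW_i^2\le2(1+\omega)\log(2en)$. By the Cauchy–Schwarz inequality,
$$\Psi(y)\ge\frac{|y|^2}d-\frac{|y|}{\sqrt d}\sqrt{8(1+\omega)\log(2en)}.$$
This is positive when $R|y|/d>\xi$.

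**Small $y$.** Fix $u$, put $V=u\cdot X$, and let $t>0$. Lemma 3 with $b=0$ and $\psi=D\ell_t$ gives
$$\langle Q_u^\mu,D\ell_t\rangle\le M_1(t)+\mathbb E\int_0^V\langle\ell_x,D\ell_t\rangle\,dx.$$
By (2), $\langle\ell_x,D\ell_t\rangle$ is at most $\langle\ell_x,\ell_t\rangle=e^{xt}$ for $x>0$, and at least $e^{xt}$ for $x<0$. With Lemma 2(a), this yields
$$\langle\ell_t,DQ_u^\mu\rangle\le\rho t+\frac{\mathbb Ee^{tV}-1}t.$$
Replacing $V$ by $-V$ gives the reverse inequality for $t<0$. Inserting both in (5),
$$\Psi(y)\ge\frac{\eta|y|^2}d-\sum_{j\ge2}\frac2{j\cdot j!}\,\mathbb E\big[(u\cdot y)^j(u\cdot X)^j\big].$$

The term $j=2$ of the sum is at most $|y|^2(\operatorname{tr}\Sigma+2\lambda_1)/(2d(d+2))$. For $j\ge3$ and $R|y|/d\le\xi$, the Cauchy–Schwarz inequality in $u$ gives
$$\big|\mathbb E(u\cdot y)^j(u\cdot X)^j\big|\le\frac{(2j-1)!!\,|y|^j\,\mathbb E|X|^j}{d(d+2)^{j-1}}\le(2j-1)!!\,\xi^{j-2}\,\frac{|y|^2\operatorname{tr}\Sigma}{d(d+2)}.$$
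The coefficient $2(2j-1)!!/(j\cdot j!)$ equals $\frac53$ at $j=3$ and at most doubles at each step. For $\xi\le\frac13$, we have $\frac53\xi/(1-2\xi)\le5\xi$. Therefore
$$\Psi(y)\ge\frac{|y|^2}d\Big[\eta-\frac{(1+10\xi)\operatorname{tr}\Sigma+2\lambda_1}{2(d+2)}\Big]>0.\qquad∎$$

### 7.6 Proof of Proposition 4

Note that $A\ge1$. If $\sigma^2\ge(1+\varepsilon_n)\sigma_c^2$, then $\omega\le6A\eta$. For $C_0$ large, this gives $\xi\le\varepsilon_n/20$, and Proposition 3 applies.

For the second claim, we show that the expectation in (6) is negative for a top eigenvector $v$ of $\Sigma$. First take $\sigma^2=(1-\varepsilon_n)\sigma_c^2$, so that $\omega\le12A\eta\le\frac14$. In rescaled units,
$$\langle Q,DQ_u^\mu\rangle\ge\rho\sqrt{1+a_u}-\|r_u\|\ge1-\eta+\frac{a_u}2-\frac{\eta a_u}2-\frac{a_u^2}8-\|r_u\|.$$
The weight $d(u\cdot v)^2$ has mean one and second moment at most three. Moreover,
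$$\tfrac12\mathbb E_u[d(u\cdot v)^2a_u]=\frac{\operatorname{tr}\Sigma+2\lambda_1}{2(d+2)}=\frac\eta{1-\varepsilon_n}.$$
With (9), we obtain, for $C_0$ large,
$$\mathbb E_u\big[d(u\cdot v)^2(\langle Q,DQ_u^\mu\rangle-1)\big]\ge\varepsilon_n\eta-C(A\eta)^{3/2}>0.$$

Now decrease $\sigma$. The quantity $\langle Q,DQ_u^\mu\rangle$ is the expectation of $\frac1n\sum_i(\mathbb EZ_{(i)})\,W_{(i)}$, where $W_i=u\cdot X_i/\sigma+Z_i$ in the original units of $X$. This is a convex function of the vector $W$. Its expectation is thus convex in $1/\sigma$, and is minimal at $1/\sigma=0$ by Jensen's inequality. It is therefore nondecreasing in $1/\sigma$, and the strict inequality persists. ∎

### 7.7 Proof of Proposition 5

Let $\nu$ be a minimizer. Put $f_u=Q_u^\mu-Q$, $g_u=Q_u^\nu-Q$ and $s_u=\sqrt{1+b_u}$.

**An a priori bound.** The function $I=\varphi\circ Q$ is concave. For any $V$ independent of $Z$, the density of $V+Z$ at $x$ is $\mathbb EI(\Phi(x-V))\le I(\mathbb P(V+Z\le x))$. Hence $Q_{V+Z}'\ge Q'$, and $g_u$ is nondecreasing.

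Since $b_u=\|g_u\|^2+2\langle g_u,Q\rangle$, equations (4) and (2) give
$$0\ge\mathcal E(\nu)=\mathbb E_u\big[\|g_u\|^2+2\langle g_u,Q-DQ\rangle-2\langle g_u,Df_u\rangle\big]\ge\mathbb E_u\big[\|g_u\|^2-2\|g_u\|\|f_u\|\big].$$
We have $\|f_u\|\le a_u/2+\|r_u\|$. By (9), it follows that
$$\mathbb E_u\|g_u\|^2\le4\,\mathbb E_u\|f_u\|^2\le C\omega^2.$$
Consequently $\operatorname{tr}S/d=\mathbb E_ub_u\le C\omega$, and $\mathbb E_ub_u^j\le C_j\omega^j$ for every $j$.

**Reduction to covariances.** Let $V$ be centered with variance $b\le1$, and let $s=\sqrt{1+b}$ and $\tau=1/s$. For $\psi=DQ$, the function $\Gamma$ of Lemma 3 is $\kappa_\tau t^2/2-\Theta_\tau(t)$. Its quadratic part cancels, and so
$$\langle Q_{V+Z}-sQ,DQ\rangle\le\mathbb E\Theta_\tau(\sqrt b\,Z)-\mathbb E\Theta_\tau(V).\tag{10}$$
By Lemma 2, $0\le\Theta_\tau(t)\le C(\sqrt\eta\,t^4+t^6)$ for all $t$. The left side of (10) is therefore at most $C(\sqrt\eta\,b^2+b^3)$. This bound also holds for $b>1$, since the left side is at most $s$.

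Define
$$F(S)=\mathbb E_u\big[b_u-2\rho\sqrt{1+a_u}\,(s_u-1)\big].$$
Substituting $Q_u^\mu=\sqrt{1+a_u}\,Q+r_u$ in (4) gives
$$\mathcal E(\nu)=F(S)-2\,\mathbb E_u\big[\sqrt{1+a_u}\,\langle Q_u^\nu-s_uQ,DQ\rangle+\langle g_u,Dr_u\rangle\big]\ge F(S)-C\omega^2(\sqrt\eta+\sqrt\omega).$$
For the competitor $\mathcal N(0,S_T)$, the first term in the bracket vanishes. Since $S_T\preceq\Sigma$, its excess loss is at most $F(S_T)+C\omega^{5/2}$.

By Taylor's formula, at both $S$ and $S_T$, the function $F$ differs by $O(\eta\omega^2+\omega^3)$ from
$$F_0(S)=\mathbb E_u\big[\eta b_u+\tfrac14b_u^2-\tfrac12a_ub_u\big].$$
Optimality of $\nu$ thus gives $F_0(S)-F_0(S_T)\le C\omega^2(\sqrt\eta+\sqrt\omega)$.

**The quadratic problem.** The definition of $\theta$ gives
$$\nabla F_0(S_T)=\frac{(T-\operatorname{tr}(\Sigma-S_T))I-2(\Sigma-S_T)}{2d(d+2)}=\frac{(\theta I-\Sigma)_+}{d(d+2)}.$$
This matrix is positive semidefinite and orthogonal to $S_T$. Since $S\succeq0$,
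$$F_0(S)-F_0(S_T)\ge\frac{(\operatorname{tr}(S-S_T))^2+2\|S-S_T\|_F^2}{4d(d+2)}.$$
Combine the two bounds, use $d\omega=R^2$, and undo the rescaling. ∎

### 7.8 Proof of Proposition 6

Here constants may depend on $d$, $\mu$ and $T$. Write $\nu=\nu_n$ and $\gamma=\gamma_1$.

In rescaled units, $|X|\le C\sqrt\eta$, and $\operatorname{tr}S\le C\eta$ by Proposition 5. Thus, uniformly in $u$, we have $a_u+b_u\le C\eta$, and $\|r_u\|\le C\eta^{3/2}$ by Lemma 4. Put $\tau=1/s_u$. By Lemmas 1 and 2,
$$\eta+\sqrt n\,\eta^{3/2}=o(\gamma),\qquad\gamma_\tau=(1+o(1))\gamma\ \text{ uniformly in }u.\tag{11}$$

**A spherical competitor.** Let $(\alpha_j,v_j)$ be the eigenpairs of $S$. Let $Y^\circ=\sum_j\pm\sqrt{\alpha_j}\,v_j$ with independent uniform signs, and call its law $\nu^\circ$. Then $\nu^\circ$ has covariance $S$, and $|Y^\circ|^2=\operatorname{tr}S$. By (4) and the optimality of $\nu$,
$$\mathcal R(\nu)\ge\mathcal R(\nu^\circ),\qquad\text{where }\mathcal R(\nu)=\mathbb E_u\langle Q_u^\nu-s_uQ,DQ_u^\mu\rangle.$$
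Let $\mathcal G=\mathbb E[\sqrt{1+a_u}\,\Theta_\tau(\sqrt{b_u}\,Z)]$, which is the same for both distributions.

**Lower bound for $\nu^\circ$.** Lemma 4 gives $\|Q_u^{\nu^\circ}-s_uQ\|\le C\eta^{3/2}$. So $r_u$ contributes $O(\eta^3)$ to $\mathcal R(\nu^\circ)$. By the last claim of Lemma 3, (10) is an equality up to $O(\eta^3)$. With Lemma 2(b) and (11),
$$\mathcal R(\nu^\circ)\ge\mathcal G-\frac\gamma{24}\,\mathbb E(u\cdot Y^\circ)^4-o(\gamma\eta^2).$$

**Upper bound for $\nu$.** Apply Lemma 3 with $\psi=DQ_u^\mu$ and $b=b_u$. Then
$$\Gamma(t)=\sqrt{1+a_u}\,\big(\kappa_\tau t^2/2-\Theta_\tau(t)\big)+\Gamma_1(t),\qquad\Gamma_1'(t)=\mathbb E\,(Dr_u)(\Phi(\tau(t+Z))).$$
The variables $u\cdot Y$ and $\sqrt{b_u}\,Z$ have the same first two moments. We may therefore replace $\Gamma_1$ by its remainder $\tilde\Gamma_1$ after second-order Taylor expansion at $0$.

For $|t|\le1$, (8) gives $|\tilde\Gamma_1(t)|\le C\|r_u\||t|^3$. For $|t|>1$, the bound $\sup|Dr_u|\le\sqrt n\|r_u\|$ gives $|\tilde\Gamma_1(t)|\le C\sqrt n\|r_u\|t^2$. Using $\eta^{3/2}|t|^3\le\eta^2t^2+\eta t^4$ and (11), we obtain
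$$|\tilde\Gamma_1(t)|\le C\eta^2t^2+o(\gamma)\,t^2\min(t^2,1).$$
For fixed $\zeta\in(0,1)$, Lemma 2(a) now yields
$$\mathcal R(\nu)\le\mathcal G-\big(e^{-\zeta^2/2}-o(1)\big)\frac\gamma{24}\,\mathbb E\big[(u\cdot Y)^2\min((u\cdot Y)^2,\zeta^2)\big]+o(\gamma\eta^2).$$

**Conclusion.** Compare the two bounds and return to the original units, keeping $Y$ centered. We have $\sigma_n^{-2}\asymp\eta$, and $S\to S_T$ by Proposition 5. Hence
$$\limsup_n\,\mathbb E\big[(u\cdot Y)^2\min((u\cdot Y)^2,\zeta^2\sigma_n^2)\big]\le e^{\zeta^2/2}\,\frac{3(\operatorname{tr}S_T)^2}{d(d+2)}.$$
Since $\sigma_n\to\infty$, this makes $|Y|^2$ uniformly integrable. So $(\nu_n)$ is relatively compact for $W_2$, and every limit point has covariance $S_T$.

Let $Y_\infty$ follow a centered limit point. Fatou's lemma, followed by $\zeta\to0$, gives
$$\mathbb E|Y_\infty|^4\le(\operatorname{tr}S_T)^2=(\mathbb E|Y_\infty|^2)^2.$$
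Thus $|Y_\infty|^2=\operatorname{tr}S_T$ almost surely. Since its covariance is $S_T$, the vector $Y_\infty$ also lies in $\operatorname{range}S_T$. ∎
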